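# Exact Knowledge Capacity of Wide Quantized Transformers at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen-Zhu and Li measured that trained int8 language models hold about 2 bits of knowledge per parameter, against a trivial limit of 8. We determine how much the *architecture* can hold when its weights are chosen optimally. We fix the depth $\ell$ and let the width $d$ grow. The vocabulary has size $\Theta(d^\alpha)$ with $2/3<\alpha<1$, and values are single tokens from a super-polylogarithmic alphabet. Weights are quantized with one scale per row, and activations are not quantized.

In this regime, **the optimal capacity ratio of int8 GPT2 tends to exactly $8-2/\ell$**, for every $\ell\ge1$. One formula covers other bit widths and architectures. Its consequences include:

- The constant for int8 LLaMA is $8-34/(9\ell)$, strictly below that of GPT2 at every depth.
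- The whole gap comes from the bias of the final normalization layer. With this bias, the last MLP's output matrix stores one bit per bit of memory, to leading order. Without it, that matrix contributes nothing to leading order.

These results concern representation. We do not claim that gradient descent attains them.

## 1 Introduction

How many bits of knowledge fit in one parameter? Allen-Zhu and Li [3] made this question precise through the *capacity ratio*, computed from a model's cross-entropy loss on random (name, attribute, value) tuples. Their trained models reach a ratio of about 2, also after int8 quantization, while their counting bound permits 8. They compare GPT2 with LLaMA, Mistral, attention-only models and mixtures of experts, and ask which architectural differences matter. Later experiments report higher numbers on other data [13] and a strong dependence on tuning [5]. Experiments alone cannot separate limits of the architecture from limits of the optimizer.

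Existing constructions are too coarse for such a comparison. Nichani, Lee and Bietti [14] store a number of facts linear in the parameter count, up to logarithmic factors. Garcia et al. [9] store $n$ facts in $\Theta(n\log n)$ real parameters, with a further logarithmic factor when bits are counted. The memorization bounds of [11, 18] are tight up to logarithms and use long weights. For Boolean circuits, the sharp leading constant goes back to Lupanov [12]. We know of no earlier work that determines it for a transformer of fixed depth.

**Why fixed depth?** At fixed depth, every $d\times d$ matrix is a constant fraction of the model. A sharp construction cannot spare one for addressing, copying or decoding. A sharp upper bound must identify every matrix that cannot be filled. Both questions depend on details of the architecture.

**Our results.** All statements concern the regime of Section 2.

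- SECTION 3: THE EXACT CAPACITY LAW. Theorem 3.1 gives matching bounds for each fixed depth and weight alphabet.
- SECTION 4: DEPTH AND QUANTIZATION.
  - RESULT 1: GPT2 with $b$-bit weights has capacity $b(1-\frac1{4\ell})$.
- SECTION 5: MODEL ARCHITECTURE.
  - RESULT 2: LLaMA has capacity $b(1-\frac{17}{36\ell})$, and Mistral has at most $b(1-\frac5{13\ell})$.
  - RESULT 3: A final bias closes LLaMA's gap to GPT2.
  - RESULT 4: Given a final bias, neither removing MLPs nor routing to experts wastes any further matrix.

*Remark 1.1 (scope).* The deficits from $b$ use a vocabulary smaller than the width, whereas the bioS experiments in [3] use a larger one. Our construction needs $O(\log d)$-bit arithmetic with a large hidden constant, and it converges slowly. The constants are therefore not predictions for those experiments.

**Earlier ideas that we use.** Storing values in random linear systems comes from retrieval data structures [7], and our conditioning argument adapts Odlyzko's lemma [15]. Several short weights replace a long one in [16]. Large constant coordinates are used to control layer normalization in [2], and small output scales to linearize a network in [6]. Neurons that act through the final normalization are studied empirically in [17]. Using random projections to shrink a hypothesis class goes back to [4].

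## 2 Preliminaries

Throughout, $d\to\infty$. The depth $\ell\ge1$, the weight alphabet, the number of attributes $K$, the exponent $\alpha\in(2/3,1)$ and the architectural choices are fixed.

### 2.1 Knowledge

As in the bioS data of [3], a name $n=(n_1,n_2,n_3)$ has a first, a middle and a last part. Each part is one token from its own alphabet of size $T=\lceil d^\alpha\rceil$. There are also $K$ attribute tokens, a token BOS, and value tokens $1,\dots,D$, where
$$D\le T,\qquad \log D/\log\log d\to\infty. \tag{2.1}$$

**Definition 2.1 (data generation).** Choose a uniformly random set $\mathcal N$ of $N\le T^3$ names. For each $n\in\mathcal N$ and attribute $a$, choose $v^\star(n,a)\in[D]$ independently and uniformly.

A fact is queried by the prompt $(\mathrm{BOS},n_1,n_2,n_3,a)$, at positions $0,\dots,4$. The tokens that can occur in prompts are the *input tokens*.

### 2.2 Models

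A model embeds tokens by the rows of a matrix $E$. Each of its $\ell$ layers applies
$$x\leftarrow x+\mathrm{Attn}(\mathrm{Norm}(x)),\qquad x\leftarrow x+\mathrm{MLP}(\mathrm{Norm}(x)).$$
The logits are $E'\,\mathrm{Norm}(x)$, where $E'$ may or may not be tied to $E$.

**Normalization.** Each normalization has its own gain $\gamma$ and bias $\beta$:
$$\mathrm{Norm}(x)=\gamma\odot\frac{\Pi x}{\nu(x)}+\beta,\qquad \nu(x)=\sqrt{\|\Pi x\|^2+c_0d}.$$
Here $c_0>0$ is fixed, and $\Pi$ is either mean subtraction (LayerNorm) or the identity (RMSNorm). The architecture has a *final bias* if the last normalization allows $\beta\neq0$. Biases inside the layers may be present or absent.

**Attention.** Attention is causal softmax attention with $d\times d$ matrices $W_{\mathsf Q},W_{\mathsf K},W_{\mathsf V},W_{\mathsf O}$. As in [3], heads have dimension 64 and use rotary embedding. The score between a query $y$ and a key $y'$ at distance $t$ is $\langle y,\mathsf R^ty'\rangle/8$ for a fixed rotation $\mathsf R$. We only need a *slow channel* $c$ with $(\mathsf R^t)_{cc}\ge1/2$ for $0\le t\le4$, which standard rotary embeddings have.

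**MLP.** A dense MLP of hidden width $\mu d$ has $r=2$ matrices if standard and $r=3$ if gated:
$$W_2\,\mathrm{act}(W_1x)\qquad\text{or}\qquad W_3\big(\mathrm{act}(W_1x)\odot W_2x\big).$$
The activation is gelu or silu. Both are Lipschitz and satisfy $|\mathrm{act}(y)-\max(y,0)|\le e^{-|y|/2}$.

For architectures with a final bias, we also allow no MLP, or a fixed number of such MLPs as experts with top-1 softmax routing. Let $md^2$ be the number of MLP weights per layer, counting all experts.

**Quantization.** Fix $q\ge3$ consecutive integers that include $-1,0,1$, and put $b=\log_2q$. Every matrix, including $E$ and $E'$, has entries from this set times one scale per row, as in per-channel quantization [8]. Scales, gains and biases are *auxiliary numbers*. They are multiples of $2^{-p}$ of magnitude at most $2^p$, where $p=\lceil\ln^2d\rceil$. There are $O(d)$ of them, so the total parameter count is
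$$P=(4+m)\ell d^2+o(d^2).$$

### 2.3 Capacity Ratio

Let $\Pr_F[n]$ be the probability that model $F$ generates the name $n$ after BOS. For our data, [3, Definition 4.3] reads $R(F)=\mathrm{bits}(F)/P$, where
$$\mathrm{bits}(F)=\sum_{n\in\mathcal N}\log_2\big(T^3\Pr\nolimits_F[n]\big)+\sum_{n\in\mathcal N,\,a}\log_2\big(D\Pr\nolimits_F[v^\star(n,a)\mid n,a]\big).$$

## 3 The Exact Capacity Law

**Theorem 3.1.** *In the setting of Section 2, define*
$$R^\star=\begin{cases}b\left(1-\dfrac{3}{(4+m)\ell}\right)&\text{with a final bias,}\\[3mm] b\left(1-\dfrac{3+\mu}{(4+m)\ell}\right)&\text{without a final bias.}\end{cases}$$

*(a) For every $N\le T^3$, with probability at least $1-2^{-d}$ over the data, every model $F$ satisfies $R(F)\le R^\star+o(1)$.*

*(b) There is $N=N(d)$ with $NK\log_2D=(R^\star-o(1))P$ for which the following holds with probability $1-o(1)$. Some model $F$ gives each of the $NK$ correct values probability at least $1-e^{-d/4}$, and has $R(F)\ge R^\star-o(1)$.*

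*The model in (b) can be computed in randomized time $P\cdot\mathrm{polylog}(P)$. Its auxiliary numbers have $O(\log d)$ bits and do not depend on the data.*

We call $R^\star$ the *capacity* of the architecture.

*Remark 3.2 (what is lost).* The "3" stands for the first layer's query, key and value matrices. The "$\mu$" stands for the last MLP's output matrix. Every other attention and MLP matrix can be filled up to a $1-o(1)$ factor.

**Proof difficulties.** For (a), the last output matrix affects the logits through the final norm, which depends on all of its entries. Without a final bias this norm acts only as a temperature, but cross-entropy does reward a well-chosen temperature. We approximate the norm by a random projection, and show that the resulting error costs only a second-order term per prediction.

For (b), there are three obstacles. No full matrix is available to read another one. No later layer is available to decode what the last layer retrieves. Finally, heads have constant dimension, so even one control channel per head would lower the constant. We handle the first two by letting the matrices report through the *norm* of the residual stream. We handle the third by using the same channels for control and storage.

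The two parts are proved in Appendices A and B.

## 4 Depth and Quantization vs Capacity

GPT2 has $m=8$ and a final bias.

> **Result 1.** In the regime of Section 2, GPT2 has capacity $b(1-\frac1{4\ell})$. This is $8-2/\ell$ for int8 and $4-1/\ell$ for int4.

A single int8 layer thus holds 6 bits per parameter. The ratios measured in [3], about 2 for int8 and 0.7 for int4, are not universal limits of the architecture.

*Remark 4.1 (where the knowledge is stored).* In trained models, removing one layer can destroy much more than its share of knowledge [3, Section 8.1]. High capacity does not force this. In our GPT2 construction, each value is encoded in $\mathrm{polylog}(d)$ weights of one matrix. Deleting any layer other than the first preserves all facts assigned to the remaining layers.

## 5 Model Architecture vs Capacity

LLaMA has $m=8$, $\mu=8/3$ and no final bias. Mistral, as described in [3], has key and value matrices of size $d^2/4$, a gated MLP with $\mu=3.5$, and no final bias.

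> **Result 2.** In the regime of Section 2, LLaMA has capacity $b(1-\frac{17}{36\ell})$. Mistral has capacity at most $b(1-\frac5{13\ell})$ (Remark A.2). Both are strictly below GPT2 at every depth.

> **Result 3.** Adding a final bias to LLaMA raises its capacity to that of GPT2. Removing it from GPT2 lowers the capacity to $b(1-\frac7{12\ell})$.

The construction uses just one nonzero bias entry. Hence one extra scalar increases the storable knowledge by $(1-o(1))\,b\mu d^2$ bits.

This mechanism differs from the one observed in [3, Result 7], where gated MLPs slow down learning and normalization biases have no visible effect. Given a final bias and the same $m$, gating does not change the capacity. That is consistent with attributing the observed gap to training.

> **Result 4.** With a final bias, attention-only models and top-1 mixtures of experts lose only the first layer's query, key and value matrices, to leading order.

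| Architecture | int8 capacity |
|---|---|
| GPT2, or LLaMA with a final bias | $8-2/\ell$ |
| GPT2 without a final bias | $8-14/(3\ell)$ |
| LLaMA | $8-34/(9\ell)$ |
| Mistral | at most $8-40/(13\ell)$ |
| GPT2 with 1/4-sized MLP | $8-4/\ell$ |
| GPT2 with no MLP | $8-6/\ell$ |
| GPT2 with 32 experts of width $d$ | $8-6/(17\ell)$ |

## 6 Conclusion

For wide transformers with a sublinear vocabulary and a growing value alphabet, we found the exact constant in the knowledge capacity law at each fixed depth. We leave open the exact constant for bounded value alphabets, for vocabularies larger than the width, for constant-precision activations, and for Mistral.

# Appendix

## A Proof of Theorem 3.1(a)

A *context* is a sequence $(\mathrm{BOS})$, $(\mathrm{BOS},n_1)$, $(\mathrm{BOS},n_1,n_2)$, or a full prompt. Each context $c$ has a target alphabet $\Sigma_c$: first names, middle names, last names or values, respectively. Then $\mathrm{bits}(F)$ is the sum of $\log_2(|\Sigma_c|\Pr_F[\tau\mid c])$ over $N(K+3)$ *predictions* $(c,\tau)$.

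### A.1 Counting up to Temperature

Let $G$ map contexts to logit vectors. Call $F$ *$\delta$-close* to $G$ if, on each context $c$, its logits equal $\kappa_cG(c)$ for some $\kappa_c\in[1,1+\delta]$.

**Lemma A.1.** *Let $\mathcal G$ be a finite family of such maps, fixed before the data. Let $0<\theta\le1/2$ and $0\le\delta\le\theta/2$. With probability at least $1-2^{-d}$, every $F$ that is $\delta$-close to a member of $\mathcal G$ satisfies*
$$(1-\theta)\,\mathrm{bits}(F)\le\log_2|\mathcal G|+d+5N(K+3)\delta^2/\theta.$$

*Proof.* Fix $G$ and a prediction $(c,\tau)$, and put
$$\rho_\kappa=\frac{|\Sigma_c|\,e^{\kappa G(c)_\tau}}{\sum_{\tau'\in\Sigma_c}e^{\kappa G(c)_{\tau'}}},\qquad\rho=\rho_1.$$
The function $\kappa\mapsto\ln\rho_\kappa$ is concave and vanishes at 0. For $\kappa=\kappa_c\ge1$, this gives
$$|\Sigma_c|\Pr\nolimits_F[\tau\mid c]\le\rho_\kappa\le\rho^\kappa.$$

Let $h=(1-\theta)\kappa$, so that $1-h\ge\theta/2$. The weighted AM–GM inequality gives
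$$\rho^h=(\rho/\kappa)^h\big(\kappa^{h/(1-h)}\big)^{1-h}\le(1-\theta)\rho+(1-h)\kappa^{h/(1-h)}.$$
Put $y=h(\kappa-1)/(1-h)\in[0,1]$. Since $\kappa^{h/(1-h)}\le e^y\le1+y+y^2$, the last term is at most
$$(1-h)+h(\kappa-1)+\frac{2\delta^2}\theta=\theta+(1-\theta)(\kappa-1)^2+\frac{2\delta^2}\theta\le\theta+\frac{3\delta^2}\theta.$$
Therefore
$$2^{(1-\theta)\mathrm{bits}(F)}\le Z_G:=\prod_{\text{predictions}}\Big((1-\theta)\rho+\theta+3\delta^2/\theta\Big),$$
and $Z_G$ does not depend on the temperatures.

Each factor has mean $\Lambda=1+3\delta^2/\theta$ over uniform $\tau\in\Sigma_c$. Given the names, the value factors are independent, so their product has mean $\Lambda^{NK}$.

The product of the three factors of one name is nonnegative. Averaging over $n_3$, then $n_2$, then $n_1$ shows that its mean over all names is $\Lambda^3$. By Maclaurin's inequality, its product over a random $N$-subset has mean at most $\Lambda^{3N}$.

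Hence $\mathbb EZ_G\le\Lambda^{N(K+3)}$. Markov's inequality and a union bound over $\mathcal G$ finish the proof. ∎

### A.2 Main Proof

We assign to each model a record of $R^\star P+o(d^2)$ bits. The record will determine a map $G$ to which the model is $\delta$-close, with $\delta=d^{-\alpha/2}$. This suffices: apply Lemma A.1 with $\theta=1/\ln d$, and note that $N\delta^2/\theta=O(d^{2\alpha}\ln d)=o(d^2)$.

Record the auxiliary numbers, embeddings and routers, using $o(d^2)$ bits. Record all attention and MLP matrices at $b$ bits per entry, with the following exceptions.

**First layer.** For $W\in\{W_{\mathsf Q},W_{\mathsf K},W_{\mathsf V}\}$ in layer 1 and any token $\tau$,
$$W\,\mathrm{Norm}(E_\tau)=\frac{W(\gamma\odot\Pi E_\tau)}{\nu(E_\tau)}+W\beta.$$
In place of $W$, record $W\beta$ and the $O(T)$ vectors $W(\gamma\odot\Pi E_\tau)$. Their entries are multiples of $2^{-3p}/d$ of magnitude $2^{O(p)}$. This takes $O(Tdp)=o(d^2)$ bits and determines the logits exactly, which settles the case with a final bias.

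**Last layer, without a final bias.** Let $W$ be the last MLP's output matrix. On context $c$, the final residual is $x_c=x_c'+Wh_c$. Here $x'_c$ and the hidden activation $h_c$ are determined by the record without $W$. The logits are $E'\mathrm{diag}(\gamma)\Pi x_c/\nu(x_c)$.

We use the Johnson–Lindenstrauss lemma in the form of [1]. For any $n\ge2$ vectors in $\mathbb R^d$ and $\delta\in(0,1)$, there is $\Phi\in\{\pm1\}^{J\times d}$ with $J=O(\delta^{-2}\log n)$ such that $\Phi/\sqrt J$ preserves all their norms within a factor $1\pm\delta/4$.

Apply it to the $O(T^3)$ vectors $\Pi x_c$, so $J=O(d^\alpha\log d)$. In place of $W$, record
$$\Phi,\qquad\Phi\Pi W,\qquad E'\mathrm{diag}(\gamma)\Pi W.$$
This takes $O((J+T)dp)=o(d^2)$ bits. The record now determines
$$\tilde\nu_c=(1+\delta/3)\sqrt{\|\Phi\Pi x_c\|^2/J+c_0d},\qquad G(c)=E'\mathrm{diag}(\gamma)\Pi x_c/\tilde\nu_c.$$
The true logits are $(\tilde\nu_c/\nu(x_c))\,G(c)$, and $\tilde\nu_c/\nu(x_c)\in[1,1+\delta]$. ∎

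*Remark A.2.* Sharing keys and values between heads does not affect this argument. For Mistral, it omits $(1.5+3.5)d^2$ of the $13\ell d^2$ weights, which gives the bound in Result 2.

## B Proof of Theorem 3.1(b)

Set
$$\eta=\frac1{\ln d},\quad s=64\lceil\ln^4d\rceil,\quad k=\lceil\log_q(5s^2D)\rceil+1,\quad B=d^5,\quad\varepsilon=d^{-C}.$$
By (2.1), we have $k\to\infty$, $k=O(\log d)$ and $kb=(1+o(1))\log_2D$.

We write $\mathrm{poly}$ for a bound $d^{O(1)}$ whose exponent does not depend on $C$. The constant $C$ is chosen last, so that each of the finitely many terms $\varepsilon\cdot\mathrm{poly}$ below is at most $1/d$. Errors of size $e^{-\Omega(d)}$ are *negligible*. Unspecified weights, gains and biases are zero.

The sums $\sum_{j<k}q^jZ_j$ of $k$ allowed weights form $q^k$ consecutive integers. They include $\pm q^{k-1}$, and hence every integer in between.

### B.1 Warmup

Suppose the residual $z$ equals $(q^{j/2})_{j<k}$ on a block of $k$ coordinates and is zero elsewhere. Suppose a column $w$ of an output matrix equals $(q^{j/2}Z_j)_{j<k}$ on that block, where the factors $q^{j/2}$ are row scales. Then
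$$\|z+\varepsilon w\|^2=\|z\|^2+2\varepsilon\sum_{j<k}q^jZ_j+\varepsilon^2\|w\|^2.$$
So the norm reads a $kb$-bit number out of $w$, whatever $w$ holds elsewhere, and no second matrix is involved. We call this number a *cell*. There are about $d/k=o(d)$ blocks, so selecting one takes only $o(d^2)$ weights. We will store almost one fact per cell.

### B.2 Addresses and Cells

The *storage matrices* are all attention and MLP matrices other than those omitted in Section A.2. A matrix *reads* if it acts on a normalized residual, and it *writes* if its output is added to the residual. We store data in the rows of readers and the columns of writers. All of these are vectors in $\mathbb R^d$.

Reserve $\lceil2d/k\rceil$ heads of layer 1. If there is no final bias, also reserve one hidden unit of the last MLP. Let $d_\sigma$ be the number of unreserved rows or columns of storage matrix $\sigma$. Then
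$$bd\sum_\sigma d_\sigma=(R^\star-o(1))P.\tag{B.1}$$

Put
$$I=\Big\lfloor\frac{(1-\eta)d}{(k+1)T}\Big\rfloor,\qquad J_\sigma=\Big\lfloor\frac{d_\sigma}{sKT}\Big\rfloor,\qquad U=I\sum_\sigma J_\sigma.$$
Since $\alpha<1$, both $I$ and $J_\sigma$ tend to infinity. Since $\alpha>2/3$, the ratio $T/U=d^{3\alpha-2+o(1)}$ grows polynomially.

Partition the last names into $U$ classes of size at most $\lceil T/U\rceil$. Index them by $(\sigma,j,i)$ with $j\in[J_\sigma]$ and $i\in[I]$. A prompt whose last name lies in class $(\sigma,j,i)$ has the *address*
$$\sigma^\star=\sigma,\qquad g^\star=(n_2,a,j),\qquad u^\star=(n_1,i).$$

In matrix $\sigma$, assign to each *group* $g=(n_2,a,j)$ with $j\le J_\sigma$ its own $s$ rows or columns, labelled $(g,t)$ for $t\in[s]$. Within a sublayer or expert, equal labels refer to the same hidden unit or attention channel. In attention, a group occupies $s/64$ whole heads. Each labelled vector will hold one cell $X_{\sigma,g,t,u}$ for each of the $TI$ pairs $u=(n_1,i)$.

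Take $N=\lfloor(1-3\eta)sT^2U\rfloor$, which is at most $T^3$ for large $d$. Then $NK=(1-o(1))\frac dk\sum_\sigma d_\sigma$. By (B.1), $NK\log_2D=(R^\star-o(1))P$.

Finally, give each last name an independent uniform pattern $\phi(n_3)\in\{0,1\}^s$.

**Lemma B.1.** *With probability $1-o(1)$, there are integer cells of magnitude at most $5s^2D\le d$ such that every fact satisfies*
$$|Y-2s\,v^\star(n,a)|\le s/2,\qquad\text{where }Y:=\sum_{t\in[s]}\phi_t(n_3)\,X_{\sigma^\star,g^\star,t,u^\star}.$$

*Proof.* Call the facts with a given address a *bucket*. Different buckets use disjoint cells. An address determines $n_1$, $n_2$ and $a$, so the facts in a bucket have distinct last names and independent patterns.

The size of a bucket is hypergeometric, with mean at most $N\lceil T/U\rceil/T^3\le(1-2\eta)s$. Chernoff bounds remain valid without replacement [10], so the size exceeds $(1-\eta)s$ with probability at most $e^{-\eta^2s/3}=d^{-\omega(1)}$. Fix names for which no bucket does.

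Consider a fact with pattern $\phi$, and condition on the other patterns in its bucket. Their orthogonal complement has dimension $h\ge\eta s$. In an $s\times h$ basis matrix of this complement, choose $h$ rows of maximum absolute determinant, and multiply on the right by the inverse of that submatrix. The resulting basis $y_1,\dots,y_h$ is the identity on the chosen coordinates. By Cramer's rule, $\|y_j\|_\infty\le1$.

Condition also on $\phi$ outside the chosen coordinates. Each $\langle y_j,\phi\rangle$ is now a constant plus its own fair bit. So, except with probability $2^{-\eta s}$, some $j$ has $|\langle y_j,\phi\rangle|\ge1/2$. The *dual vector* $y_j/\langle y_j,\phi\rangle$ then has entries of magnitude at most 2. Its inner product is 1 with $\phi$ and 0 with the other patterns in the bucket.

By a union bound, every fact has a dual vector. In each bucket, sum the dual vectors with coefficients $2sv^\star$. This solves all its equations exactly, with entries of magnitude at most $4s^2D$. Rounding to integers changes each $Y$ by at most $s/2$. ∎

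A real solution within this bound can be found by one linear program of size $\mathrm{polylog}(d)$ per bucket. This gives the claimed running time. It remains to make the transformer compute $Y$.

### B.3 Layout of the Residual Stream

**Signals.** Define the following $\{0,1\}$-valued functions of the prompt:
$$\chi_u=\mathbf 1[u=u^\star],\qquad G_g=\mathbf 1[g=g^\star],$$
$$\pi_{\sigma,t}=\mathbf 1[\sigma=\sigma^\star]\,\phi_t(n_3),\qquad\bar\pi_{\sigma,t}=\mathbf 1[\sigma=\sigma^\star]\,(1-\phi_t(n_3)).$$
The last three families are the *control signals*. There are $O(d/s)$ of them. On every prompt, exactly one $\chi_u$ and exactly $s+1$ control signals equal 1.

A *control form* is a combination of control signals with integer coefficients of magnitude at most $d^{16}$. Examples are the constant $1=\sum_gG_g$ and
$$M_\sigma:=\pi_{\sigma,1}+\bar\pi_{\sigma,1}=\mathbf 1[\sigma=\sigma^\star].$$

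**Blocks.** Each signal $f$ gets a block of $k_f$ *digit coordinates* and one balancing coordinate. We take $k_f=k$ for $f=\chi_u$, and $k_f=\lceil16\log_qd\rceil+1$ for control signals. Define the mean-zero vector
$$z_f=\sum_{j<k_f}q^{j/2}\,(e_{f,j}-e_{f,\mathrm{bal}}).$$

**Registers.** A *register* is a pair of coordinates, and it holds $y$ if they equal $(y,-y)$. Suppose a normalization has gain $\gamma$ on both. Then a row with entries $(1,-1)$ on the pair reads $2\gamma y/\nu(x)$, for either choice of $\Pi$.

We allocate one register per input token, an *anchor* register, $\lfloor\log_2D\rfloor+1$ *constant* registers, and two output registers $o_1,o_2$. Blocks and registers together use at most $(1-\eta)d+O(d\log d/s)+O(T)\le d$ coordinates.

**Base state.** The embedding of an input token holds 1 in that token's register. The *base state* $z^{(i)}$ at position $i$ consists of this embedding, $1/\varepsilon$ in the anchor, and 1 in each constant register. At position 4 only, it also includes $\sum_ff\,z_f$.

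Every base state has mean zero. The number $\nu_0:=\nu(z^{(4)})\ge1/\varepsilon$ is the same for all prompts.

**Lines.** A *line* is a vector $w=\sum_{f,j}q^{j/2}Z_{f,j}\,e_{f,j}$ with allowed weights $Z_{f,j}$. It satisfies $\langle w,z_f\rangle=\sum_jq^jZ_{f,j}$. So we may prescribe its cells $(X_u)_u$ and any control form $c$, and obtain
$$\lambda(w):=\langle w,z^{(4)}\rangle=X_{u^\star}+c,\qquad\langle w,z^{(i)}\rangle=0\quad(i<4).\tag{B.2}$$
Each labelled row or column carries the weights of a line whose cells come from Lemma B.1. Its control form is specified below.

### B.4 The First Attention Layer

**Lemma B.2.** *Fix sets $S_1,S_2,S_4$ of first names, middle names and attributes, and a map $\psi$ from last names to $\{0,1\}^{64}$. Up to negligible error, one head of layer 1 can output $\mathbf 1[n_1\in S_1,n_2\in S_2,a\in S_4]\,\psi(n_3)$ at position 4, and zero at earlier positions.*

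*Proof.* With gain $\sqrt{2+c_0d}$, the first normalization fixes every input embedding. Each token has a private coordinate, so we can assign queries, keys and values token by token.

Queries and keys use only the slow channel. The query is $16d$ for attributes and $-16d$ otherwise. The key is $-1$ for BOS, $+1$ for a token that violates its set constraint, and 0 otherwise. The value is $4\psi(\tau)$ for a last name $\tau$, and zero otherwise.

Before position 4, BOS scores at least $d$, while a last name scores 0. At position 4, a violating token scores at least $d$. In both cases the output is negligible. At position 4 with no violation, BOS scores at most $-d$ and the other four tokens score 0. The output is then $\psi(n_3)$ up to negligible error. ∎

In this layer, $W_{\mathsf O}$ has row scales $q^{j/2}$ on digit coordinates, $\sum_{j<k_f}q^{j/2}$ on balancing coordinates, $1/\varepsilon$ on the anchor, and 1 on constant registers. Its heads have three uses.

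1. Every signal has the form in Lemma B.2. One reserved head per signal $f$ writes $f\,z_f$, through a column with integer entries in $\{0,\pm1\}$.
2. One more reserved head has the value $(1,\varepsilon,0,\dots,0)$ on every input token, so it outputs exactly this vector. Its first column fills the anchor and the constant registers. Its second column is a line with zero cells and control form $-\Omega$, where $\Omega$ is defined in Section B.5.
3. For $\sigma$ equal to this $W_{\mathsf O}$, channel $(g,t)$ outputs $\varepsilon G_g\pi_{\sigma,t}$. This is Lemma B.2 with the value rows scaled by $\varepsilon$. The channel's column is its line, with control form 0.

The first two items need at most $d/(k+1)+O(d/s)\le2d/k$ heads.

Up to negligible error on the blocks, the residual is now the base state plus $\varepsilon$ times a sum of lines. The *response* of this sublayer is the inner product of that sum, at position 4, with $z^{(4)}$. By (B.2), it equals $\mathbf 1[\sigma^\star=\sigma]\,Y-\Omega$.

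### B.5 The Other Sublayers

Every later sublayer is *regular* in the following sense, with one exception made in Section B.6.

- Its normalization has gain $\nu_0q^{j/2}$ on digit coordinates. A reader row with line $w$ therefore computes $(\nu_0/\nu(x))\langle w,\Pi x\rangle$, times its row scale.
- Reader row scales are 1, except for queries, where they are $2/B^2$.
- Writer row scales on digit coordinates are $\varepsilon B^{-(r-1)}q^{j/2}$ in an MLP and $\varepsilon B^{-3}q^{j/2}$ in attention.

The *ideal output* of such a sublayer is obtained by replacing $(\nu_0/\nu(x))\langle w,\Pi x\rangle$ at each position $i$ by $\langle w,z^{(i)}\rangle$. Its *response* is $1/\varepsilon$ times the inner product of $z^{(4)}$ with its ideal output at position 4.

**Lemma B.3 (responses add).** *Consider the residuals $x^{(i)}$ after the first attention layer and any number of regular sublayers. Let $\Theta$ be the sum of the responses so far. Then $x^{(i)}=z^{(i)}+\Delta^{(i)}$, where $\Delta^{(i)}$ is supported on the blocks and $\|\Delta^{(i)}\|\le\varepsilon\,\mathrm{poly}$. Moreover,*
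$$\nu(x^{(4)})^2-\nu_0^2=2\varepsilon\Theta+O(\varepsilon^2\mathrm{poly}),\qquad-\mathrm{poly}\le\nu(x^{(i)})^2-\nu_0^2\le-1\quad(i<4).$$

*Proof.* We treat dense MLPs here and experts below. For a base state $z$ we have $\Pi z=z$, so
$$\nu(z+\Delta)^2=\nu(z)^2+2\langle z,\Delta\rangle+\|\Pi\Delta\|^2.\tag{B.3}$$
The block part of $z$ has norm at most poly.

Assume inductively that the claim about $\Delta^{(i)}$ holds before a sublayer. Then $|\nu(x^{(i)})^2-\nu_0^2|\le\mathrm{poly}$, so $\nu_0/\nu(x^{(i)})=1+O(\varepsilon^2\mathrm{poly})$. Each reader output is thus within $\varepsilon\,\mathrm{poly}$ of its ideal value, which is at most poly in magnitude.

On this range, the sublayer's output is $\varepsilon$ times a function of the reader outputs whose size and Lipschitz constant are at most poly. So the output has norm at most $\varepsilon\,\mathrm{poly}$ and lies within $\varepsilon^2\mathrm{poly}$ of the ideal output. This continues the induction and gives $\langle z^{(4)},\Delta^{(4)}\rangle=\varepsilon\Theta+O(\varepsilon^2\mathrm{poly})$.

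Now apply (B.3). For $i<4$, use also that $\nu_0^2-\nu(z^{(i)})^2=\|\sum_ff z_f\|^2\in[2,\mathrm{poly}]$. ∎

We now choose the control forms. The response of a unit or head is built from products of line values. Making the other factors large and known isolates the one we want.

**MLP part.** Let the matrices be $\sigma_1,\dots,\sigma_r$. Give the line of unit $(g,t)$ in $\sigma_h$ the control form $B(1-M_{\sigma_h})$. For $h=1$, add
$$2d\,M_{\sigma_1}-B^2\Big(2-G_g-\sum_{h'}\pi_{\sigma_{h'},t}\Big).$$
If the unit's lines have values $\lambda_1,\dots,\lambda_r$ in (B.2), it contributes
$$B^{-(r-1)}\,\mathrm{act}(\lambda_1)\,\lambda_2\cdots\lambda_r\tag{B.4}$$
to the response.

Call the unit *on* if $g=g^\star$, $\phi_t(n_3)=1$ and $\sigma^\star\in\{\sigma_1,\dots,\sigma_r\}$. For an on unit, write $X=X_{\sigma^\star,g^\star,t,u^\star}$. Recall that all cells have magnitude at most $d$.

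- If the unit is off, then $\lambda_1\le-B^2/2$, and (B.4) is negligible.
- If it is on and $\sigma^\star=\sigma_1$, then $\lambda_1=X+2d\ge d$ and the other values are $B+O(d)$. So (B.4) is $X+2d+O(d^2/B)$.
- If it is on and $\sigma^\star=\sigma_h$ with $h\ge2$, then $\lambda_h=X$ and the other values are $B+O(d)$. So (B.4) is $X+O(d^2/B)$.

Summing over units, the response of the MLP is
$$\mathbf 1[\sigma^\star\text{ is in this MLP}]\,Y+2d\sum_t\pi_{\sigma_1,t}+O(sd^{-3}).\tag{B.5}$$

**Expert part.** Build each expert as above. Its router row is a line with zero cells and control form $d\sum_hM_{\sigma_h}$.

If $\sigma^\star$ belongs to an expert, that expert wins at position 4 with margin at least $d/2$, so its gate is 1 up to negligible error. All units of the other experts are off. If $\sigma^\star$ belongs to no expert of this layer, all units are off and the routing decision is irrelevant.

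At position 4, the sublayer therefore equals the sum of its experts up to negligible error. At earlier positions, Lemma B.3 needs only the size and support of the output, and these bounds hold under any routing. So the lemma applies, with one term (B.5) per expert.

**Attention part.** Consider a head of group $g$ in a layer after the first. Let $H\subset[s]$ be its 64 channel labels, and fix $t_0\in H$. Write $\mathsf Q,\mathsf K,\mathsf V,\mathsf O$ for the layer's four storage matrices. In channel $t$, use the control forms
$$c^{\mathsf Q}_t=B\pi_{\mathsf K,t},\qquad c^{\mathsf K}_t=B\pi_{\mathsf Q,t},\qquad c^{\mathsf V}_t=5B^3\pi_{\mathsf O,t},\qquad c^{\mathsf O}_t=5B^3\pi_{\mathsf V,t}.$$
Put $\zeta=2-G_g-M_{\mathsf Q}-M_{\mathsf K}-M_{\mathsf V}-M_{\mathsf O}\in\{0,1,2\}$. In channel $t_0$, add $B^2\zeta$ to $c^{\mathsf Q}$ and $-B^2\zeta$ to $c^{\mathsf K}$. In the same channel, add $5B^2(M_{\mathsf Q}+M_{\mathsf K})$ to both $c^{\mathsf V}$ and $c^{\mathsf O}$.

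By (B.2), the ideal keys and values at positions $0,\dots,3$ are zero. The rotary map at distance zero is the identity. So the head contributes
$$B^{-3}\,\omega(S)\sum_{t\in H}\lambda_t^{\mathsf V}\lambda_t^{\mathsf O},\qquad S=\frac1{4B^2}\sum_{t\in H}\lambda_t^{\mathsf Q}\lambda_t^{\mathsf K},$$
where
$$\omega(S)=\frac{e^S}{4+e^S}=\frac15+\frac{4S}{25}+O(S^2).$$
Let $Y_H=O(d)$ be the part of the sum $Y$ over $t\in H$.

- If $\zeta\ge1$, then $\sum_t\lambda_t^{\mathsf Q}\lambda_t^{\mathsf K}\le-B^4+O(B^3)$. So $S\le-B^2/8$, and the contribution is negligible.
- If $\zeta=0$ and $\sigma^\star\in\{\mathsf V,\mathsf O\}$, then $S=O(d^2/B^2)$ and $\sum_t\lambda_t^{\mathsf V}\lambda_t^{\mathsf O}=5B^3Y_H+O(d^2)$. The contribution is $Y_H+O(d^3/B^2)$.
- If $\zeta=0$ and $\sigma^\star\in\{\mathsf Q,\mathsf K\}$, then $S=Y_H/(4B)+O(d^2/B^2)$ and $\sum_t\lambda_t^{\mathsf V}\lambda_t^{\mathsf O}=25B^4+O(B^2d)$. The contribution is $5B+Y_H+O(d^2/B)$.

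Summing over heads, the response of the sublayer is
$$\mathbf 1[\sigma^\star\text{ is in this sublayer}]\,Y+\frac{5Bs}{64}(M_{\mathsf Q}+M_{\mathsf K})+O(sd^{-3}).\tag{B.6}$$

**Cancelling the offsets.** Let $\Omega$ be the sum of the middle terms of (B.5) and (B.6) over the whole model. It is a control form, and the first attention layer subtracts it. The total response is therefore
$$\Theta_{\mathrm{all}}=Y+O(sd^{-3}).\tag{B.7}$$

### B.6 Main Proof

For $j\in\{1,2\}$ and $|\nu(x)^2-\nu_0^2|\le\mathrm{poly}$, Taylor expansion and $\nu_0\ge1/\varepsilon$ give
$$\Psi_j(x):=\frac{\nu_0^2}{j\varepsilon}\Big(1-\big(\nu_0/\nu(x)\big)^j\Big)=\frac{\nu(x)^2-\nu_0^2}{2\varepsilon}+O(\varepsilon\,\mathrm{poly}).\tag{B.8}$$
In each of the two cases, we produce a quantity $\hat Y$ such that
$$\hat Y=Y+o(1)\ \text{ at position 4},\qquad\hat Y\le0\ \text{ at earlier positions}.\tag{B.9}$$

**With a final bias.** All sublayers after the first attention layer are regular. Let $\hat Y=\Psi_1(x)$ for the final residual $x$. Then (B.9) follows from Lemma B.3, (B.7) and (B.8).

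The quantity $\hat Y$ is an affine function of $1/\nu(x)$. So a suitable final gain on the anchor, with a bias on one of its coordinates, makes the anchor read any prescribed multiple of $\hat Y$.

**Without a final bias.** We modify the last MLP, whose output matrix stores no data. Let $x$ be the residual that enters it.

Each input row of the reserved unit reads $d\nu_0/\nu(x)$ from the anchor. The unit writes to $o_1$ with scale $d^{-(r-1)}$. So $o_1$ holds $(\nu_0/\nu(x))^{r-1}$, up to negligible error.

The labelled units keep their input lines from Section B.5, with the signals of $\sigma_r$ read as zero. They all write to $o_2$ with scale $B^{-(r-2)}$. This is (B.4) with $\lambda_r$ replaced by $B$. So at position 4, $o_2$ holds (B.5) up to $\varepsilon\,\mathrm{poly}$. At all positions, $|o_2|\le\mathrm{poly}$.

Define
$$\hat Y=\frac{\nu_0^2}{(r-1)\varepsilon}(1-o_1)+o_2.$$
Up to negligible error this is $\Psi_{r-1}(x)+o_2$. Lemma B.3, (B.7) and (B.8) again give (B.9).

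Since the anchor holds $1/\varepsilon$, the quantity $\hat Y$ is a *linear* combination of the contents of three registers, so reading it needs no bias. The final residual has $\nu=\nu_0(1+O(\varepsilon^2\mathrm{poly}))$.

**Logits.** Take $E'=E$. The row of value token $v$ has scale $v$. It has entries $(1,-1)$ on the registers used for $\hat Y$, and on the $j$-th constant register whenever bit $j$ of $v$ is 1. These rows never serve as input embeddings.

Choose the final gains, and the bias if present, so that the first set of registers reads $d\hat Y/s$ in total and the $j$-th constant register reads $-d2^j$. Each holds up to a factor $1+O(\varepsilon^2\mathrm{poly})$. Token registers have gain 0, so all input tokens have logit 0.

At position 4, put $y=\hat Y/(2s)$. The logit of value $v$ is
$$d\,v(2y-v)+o(1)=d\big(y^2-(v-y)^2\big)+o(1).$$
By Lemma B.1 and (B.9), $|y-v^\star|\le1/3$. So the correct value has logit at least $d/3-o(1)$, and it exceeds every other value logit by at least $d/3-o(1)$. At earlier positions, (B.9) shows that all value logits are at most $-d/2$.

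**Rounding.** All auxiliary numbers and activations have magnitude $d^{O(1)}$, and every normalization divides by at least $\sqrt{c_0d}$. For fixed routing decisions, the logits are therefore $d^{O(1)}$-Lipschitz in the auxiliary numbers near our choice. The same holds for perturbations of the activations.

Rounding the auxiliary numbers to sufficiently many, namely $O(\log d)$, bits thus changes each logit by at most 1. It keeps the input-token logits at 0. It also preserves every routing decision that the analysis relied on, since those have margin at least $d/2$.

**Counting the bits.** The vocabulary has $O(T)$ tokens, so each correct value has probability at least $1-e^{-d/4}$ for large $d$. Each name has probability at least $(3T+K+2)^{-3}\ge(4T)^{-3}$. Since $N=O(P/\log D)=o(P)$,
$$\mathrm{bits}(F)\ge NK\log_2D-6N-o(1)=(R^\star-o(1))P.\qquad∎$$
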